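# Mini-batches without replacement in the inexact proximal stochastic gradient method: a sharp stepsize threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Mini-batches allow the inexact proximal stochastic gradient (IPSG) method to take longer steps and thus to solve fewer subproblems. We ask whether this saving survives when the batches are drawn without replacement. Suppose that the components are convex and $L$-smooth, that their average is $\ell$-smooth and strongly convex, and that the data are reshuffled while a fraction $\alpha$ is still unused. We prove that the critical stepsize for large batches is exactly $2/\min\{L,\ell/\alpha\}$. Below it, IPSG converges linearly at a rate independent of the dimension. Above it, for every batch size, there is a smooth strongly convex problem on which the method diverges for every ordering of the data. Hence ordinary random reshuffling can lose the entire mini-batch speedup, while reshuffling halfway through the data retains it. The divergence also holds for plain mini-batch stochastic gradient descent.

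**Keywords** Convex composite optimization · Mini-batch · Random reshuffling · Variance reduction · Inexact methods · Complexity bound

**Mathematics Subject Classification** 90C15 · 90C25 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}\ P(w):=f(w)+h(w),\qquad f(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1.1}$$

where $h$ is proper, closed and convex, each $f_i$ is convex and $L$-smooth, and $f$ is $\ell$-smooth and $\mu$-strongly convex. Often $\ell$ is much smaller than $L$.

The IPSG method of Wang, Wang and Zhang [19] extends the variance reduced methods SVRG [5] and Prox-SVRG [20] to regularizers whose proximal subproblems must be solved iteratively. The number of subproblems is then a major cost, and [19, Remark 2.1] proposes to divide it by $s$ by using batches of size $s$. For independent, uniformly distributed batches this works up to $s\approx L/\ell$. The reason is that the stepsize, which the theorems of [19] keep below $1/L$, can be raised to the order $\min\{s/L,1/\ell\}$; see [4,9,15].

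The sampling step in [19] asks only that each index be picked with probability $s/n$. This alone does not justify the factor $1/s$ in [19, Lemma 2.1], whose proof drops cross terms. For instance, drawing one cell of a fixed partition may give essentially no gain [15, Lemma F.4]. That failure is caused by correlations within a batch. The usual implementation, however, shuffles the data and cuts them into consecutive batches. Each batch is then exactly uniform among the subsets of size $s$, and only the independence between batches is lost. *Does this rule keep the factor $s$?*

Sampling without replacement is generally regarded as harmless or beneficial. Convergence results for reshuffled stochastic gradient descent (SGD) are given in [8,11,12,17], and for its mini-batch form in [21]. SVRG without replacement is analyzed for least squares in [16] and for general smooth components in [10]. For general smooth components, the guarantees known to us use stepsizes $\mathcal O(1/L)$, so they do not reach the range in question. On the negative side, reshuffling may need many passes before it improves on independent sampling [13]. The failure of the noncommutative arithmetic–geometric mean inequality [2,6] also yields examples in which independent sampling does better [2]. These results do not concern the dependence on the batch size.

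We answer the question negatively and determine how much of the data can safely be used between two shuffles. Suppose that every batch is drawn from at least $\alpha n$ unused indices, and put

$$L_\alpha=\min\{L,\ell/\alpha\},\qquad L_0=L.\tag{1.2}$$

For a stepsize $\eta<2/L_\alpha$ and sufficiently large batches, IPSG converges linearly (Theorem 3.1). For $\eta>2/L_\alpha$ and any batch size, it can diverge (Theorem 4.1). The counterexample defeats all orderings at once, including cyclic, shuffled and adaptively chosen ones. For complete passes through the data it has dimension at most $2n^2$.

Our convergence proof uses the exchange of two indices, as in [12,17], and a self-bounding stability estimate, as in [7]. In our range a single step may be expansive, so we work with nonexpansiveness in mean square over the unused indices. The counterexample borrows two ideas from lower bounds on generalization: nearly orthogonal directions indexed by subsets [3], and iterates that record the sample and are steered by it [1,14,18]. Smoothness leaves us only a very weak steering force. We amplify it with the last batches of a pass and use the result to drive the next pass.

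Section 2 states the method and a basic estimate. Section 3 proves convergence below the threshold, and Sect. 4 proves divergence above it. Section 5 concludes.

**Notation** The norm $\|\cdot\|$ is Euclidean, or the operator norm for matrices. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A set used as a subscript on an indexed family denotes an average, as in $f_R=|R|^{-1}\sum_{i\in R}f_i$. The minimizer of $P$ is $w_*$, and $P^*=P(w_*)$.

## 2 IPSG without replacement for (1.1)

We first recall the inexact solutions of [19] for the problem of minimizing $q(w)=h(w)+\|w-y\|^2/(2\eta)$.

**Definition 2.1** A point $z$ is an $(\bar\varepsilon,\hat\varepsilon)$-solution if $(y-z-u)/\eta$ is an $\hat\varepsilon$-subgradient of $h$ at $z$ for some $u$ with $\|u\|^2\le2\eta\bar\varepsilon$.

Put $\varepsilon=\bar\varepsilon+\hat\varepsilon$. By [19, (2.3)] and strong convexity, such a point satisfies

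$$q(z)\le\min q+\varepsilon,\qquad \|z-\arg\min q\|\le\sqrt{2\eta\varepsilon}.\tag{2.1}$$

**Definition 2.2** A *pass* of length $b$ is a sequence of $b$ pairwise disjoint subsets of $\{1,\dots,n\}$, each of size $s$. It is *random* if it consists of the first $b$ consecutive blocks of a uniformly random permutation. It has *reserve* $\alpha\in[0,1]$ if $n-(b-1)s\ge\alpha n$.

Independent batches correspond to $b=1$ and $\alpha=1$. Ordinary random reshuffling corresponds to $b=n/s$, and we take $\alpha=0$ for it.

---

**Algorithm 2.1** IPSG without replacement

**Input:** $\tilde w_0\in\operatorname{dom}h$, a stepsize $\eta$, integers $s,b,m$, and tolerances $\varepsilon_t^k=\bar\varepsilon_t^k+\hat\varepsilon_t^k\ge0$.

For $k=1,2,\dots$:

1. Set $w_0=\tilde w_{k-1}$ and compute $\nabla f(\tilde w_{k-1})$.
2. Let $\mathcal K_1,\dots,\mathcal K_m$ be the first $m$ batches of a sequence of new passes of length $b$.
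3. For $t=1,\dots,m$, put
$$v_t=\nabla f_{\mathcal K_t}(w_{t-1})-\nabla f_{\mathcal K_t}(\tilde w_{k-1})+\nabla f(\tilde w_{k-1}),$$
and let $w_t$ be an $(\bar\varepsilon_t^k,\hat\varepsilon_t^k)$-solution for $y=w_{t-1}-\eta v_t$.
4. Set the new *snapshot* $\tilde w_k=\frac1m\sum_{t=1}^mw_t$.

---

Random passes are drawn independently of one another, and the subproblem solver has no knowledge of future batches. We use the following assumption.

**AS.1** Each $f_i$ is convex and $L$-smooth, and $f$ is $\ell$-smooth and $\mu$-strongly convex, where $0<\mu\le\ell\le L$.

Recall that a convex $\beta$-smooth function $\varphi$ satisfies

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\beta\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle.\tag{2.2}$$

If also $\varphi\ge0$, then

$$\|\nabla\varphi(x)\|^2\le2\beta\varphi(x),\qquad \varphi(y)\le2\varphi(x)+\beta\|y-x\|^2.\tag{2.3}$$

The next lemma shows where the constant (1.2) comes from.

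**Lemma 2.1** *Assume* **AS.1**. *Let $\mathcal K$ be a uniformly random $s$-subset of a set $R$ with $|R|\ge\alpha n$. Fix $x,y$ and put $g_i=\nabla f_i(x)-\nabla f_i(y)$. Then*

$$\mathbb E\|g_{\mathcal K}\|^2\le(L_\alpha+L/s)\langle g_R,x-y\rangle.\tag{2.4}$$

*If $\eta(L_\alpha+L/s)\le2$, then*

$$\mathbb E\|x-y-\eta g_{\mathcal K}\|^2\le\|x-y\|^2.\tag{2.5}$$

*Proof* Every $f_i$ has a nonnegative linearization error. Hence the linearization error of $f_R$ is at most $n/|R|$ times that of $f$, and $f_R$ is $L_\alpha$-smooth. The variance formula for sampling without replacement gives

$$\mathbb E\|g_{\mathcal K}\|^2\le\|g_R\|^2+\frac1{s|R|}\sum_{i\in R}\|g_i\|^2 .$$

Applying (2.2) to $f_R$ and to each $f_i$ proves (2.4). Expanding the square gives (2.5). □

## 3 Convergence properties below the threshold

In this section the passes are random with reserve $\alpha$, and for some $\gamma\in(0,1]$,

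$$\eta L_\alpha\le2-\gamma,\qquad \lambda:=\eta L/s\le\gamma/13.\tag{3.1}$$

In particular, (2.5) applies.

We condition on the snapshot $\tilde w=\tilde w_{k-1}$, write $\Delta=P(\tilde w)-P^*$, and translate so that $w_*=0$. Define

$$D_i(w)=f_i(w)-f_i(0)-\langle\nabla f_i(0),w\rangle,\qquad H(w)=h(w)-h(0)+\langle\nabla f(0),w\rangle,$$

and $D=\frac1n\sum_iD_i$. These functions are convex and nonnegative, they vanish at $0$, and $P-P^*=D+H$. By (2.3), the vectors $\zeta_i=\nabla D(\tilde w)-\nabla D_i(\tilde w)$ satisfy

$$\sum_i\zeta_i=0,\qquad\frac1n\sum_i\|\zeta_i\|^2\le2L\Delta.\tag{3.2}$$

With exact subproblem solutions, the inner loop would be $x_0=\tilde w$ and

$$y_t=x_{t-1}-\eta\big(\nabla D_{\mathcal K_t}(x_{t-1})+\zeta_{\mathcal K_t}\big),\qquad x_t=\operatorname{prox}_{\eta H}(y_t).\tag{3.3}$$

We analyze this sequence first. Put

$$c_t=\mathbb E\langle\nabla D_{\mathcal K_t}(x_{t-1}),x_{t-1}\rangle\ge0,\qquad e_t=\mathbb E\langle\zeta_{\mathcal K_t},x_{t-1}\rangle .$$

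Independent batches would give $e_t=0$ and $\mathbb ED(x_{t-1})\le c_t$. The following lemma replaces these two facts.

**Lemma 3.1** *Assume* **AS.1** *and (3.1). Let $\bar c$ be the average of the $c_\tau$ over the pass that contains step $t$. Then*

$$|e_t|\le\lambda(\bar c+6\Delta),\qquad \mathbb ED(x_{t-1})\le2c_t+8\lambda^2(\bar c+2\Delta).\tag{3.4}$$

*Proof* Number the steps of the pass by $1,\dots,b$. An unfinished last pass is treated as a shorter pass, which still has reserve $\alpha$. Let $\pi$ be the permutation of the pass. It is independent of the point at which the pass starts.

For $1\le p\le n$, let $x^{(p)}$ be the trajectory obtained by exchanging $\pi(p)$ and $\pi(n)$. The exchange preserves the law of $\pi$. Therefore, for any functions $\varphi_i$,

$$\frac1n\sum_{i=1}^n\mathbb E\varphi_i(x_{t-1})=\frac1n\sum_{p=1}^n\mathbb E\varphi_{\pi(n)}\big(x^{(p)}_{t-1}\big).\tag{3.5}$$

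Given the batches before step $t$, every later entry of $\pi$ is uniform among the unused indices. Thus $\mathcal K_t$ may be replaced by any such entry in the definitions of $c_t$ and $e_t$.

If $p>(t-1)s$, then $x^{(p)}_{t-1}=x_{t-1}$. Otherwise position $p$ belongs to a batch $\tau<t$, and the two trajectories agree before step $\tau$. Let $G_i=\nabla D_i(x_{\tau-1})+\zeta_i$. By (2.2) and (3.2),

$$\mathbb E\|G_{\pi(p)}\|^2=\mathbb E\|G_{\pi(n)}\|^2\le2L(c_\tau+2\Delta).$$

Since the proximal map is nonexpansive,

$$\mathbb E\|x_\tau-x^{(p)}_\tau\|^2\le\frac{\eta^2}{s^2}\mathbb E\|G_{\pi(p)}-G_{\pi(n)}\|^2\le\frac{8\lambda^2}L(c_\tau+2\Delta).$$

At a step $l$ with $\tau<l<t$, both trajectories use the same batch. Condition on the starting point, on $\pi(1),\dots,\pi((l-1)s)$ and on $\pi(n)$. Both current points are then fixed, and the batch is uniform in a set of size

$$n-(l-1)s-1\ge n-(b-1)s\ge\alpha n.$$

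By (2.5), the mean square distance does not increase. Since $bs\le n$, we obtain

$$S^2:=\frac1n\sum_{p=1}^n\mathbb E\|x_{t-1}-x^{(p)}_{t-1}\|^2\le\frac{8\lambda^2}L(\bar c+2\Delta).$$

Take $\varphi_i=\langle\zeta_i,\cdot\rangle$ in (3.5). The left side is zero, so the Cauchy–Schwarz inequality gives

$$|e_t|\le\sqrt{2L\Delta}\,S\le4\lambda\sqrt{\Delta(\bar c+2\Delta)}\le\lambda(\bar c+6\Delta).$$

Next take $\varphi_i=D_i$. By (2.3) and $D_i(x)\le\langle\nabla D_i(x),x\rangle$, we get $\mathbb ED(x_{t-1})\le2c_t+LS^2$. □

We can now estimate the progress made in one outer iteration.

**Theorem 3.1** *Assume* **AS.1** *and (3.1), and let the passes be random with reserve $\alpha$. Then $\Delta_k=\mathbb E[P(\tilde w_k)]-P^*$ satisfies*

$$\Delta_k\le\left(\frac{48}{\gamma\mu\eta m}+\frac{532\,\eta L}{\gamma^2s}\right)\Delta_{k-1}+7\left(\sum_{t=1}^m\sqrt{\varepsilon_t^k}\right)^2.\tag{3.6}$$

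*Proof* Let $M(y)=\min_w\{H(w)+\|w-y\|^2/(2\eta)\}$. This function is convex, nonnegative and $1/\eta$-smooth. Since $(y_t-x_t)/\eta\in\partial H(x_t)$, we have $\langle y_t-x_t,x_t\rangle\ge\eta H(x_t)$. Hence

$$\|x_t\|^2+2\eta M(y_t)\le\|y_t\|^2.$$

By (2.4), (3.1) and (3.2),

$$\eta\,\mathbb E\|\nabla D_{\mathcal K_t}(x_{t-1})\|^2\le(2-\gamma+\lambda)c_t,\qquad\eta\,\mathbb E\|\zeta_{\mathcal K_t}\|^2\le2\lambda\Delta.$$

Expand $\|y_t\|^2$ and use $\|g+\zeta\|^2\le(1+\gamma/4)\|g\|^2+(5/\gamma)\|\zeta\|^2$. This gives

$$\mathbb E\|x_t\|^2+2\eta\mathbb EM(y_t)\le\mathbb E\|x_{t-1}\|^2-\eta\Big(\frac\gamma2-\frac{5\lambda}4\Big)c_t+2\eta|e_t|+\frac{10\eta\lambda}\gamma\Delta.$$

We sum over $t$, apply the first bound of (3.4) within each pass, and use $13\lambda\le\gamma$:

$$\mathbb E\|x_m\|^2+2\eta\sum_{t=1}^m\mathbb EM(y_t)+\frac{\gamma\eta}4\sum_{t=1}^mc_t\le\|\tilde w\|^2+\frac{22\eta\lambda m}\gamma\Delta.\tag{3.7}$$

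The second bound of (3.4) yields

$$\sum_{t=0}^{m-1}\mathbb ED(x_t)\le3\sum_{t=1}^mc_t+2\lambda m\Delta.$$

Moreover, $D(x_m)\le\|x_m\|^2/\eta$ because $\eta\ell\le2$, and $\|\tilde w\|^2\le2\Delta/\mu$. Multiplying (3.7) by $12/(\gamma\eta m)$ therefore gives

$$\frac1m\sum_{t=1}^m\mathbb E[D(x_t)+M(y_t)]\le\left(\frac{24}{\gamma\mu\eta m}+\frac{266\lambda}{\gamma^2}\right)\Delta.\tag{3.8}$$

Now run the inexact iterates $w_t$ with the same batches. Define $y_t'$ as in (3.3), with $w_{t-1}$ in place of $x_{t-1}$. Up to a constant, the $t$-th subproblem has objective $H(w)+\|w-y_t'\|^2/(2\eta)$. Thus (2.1) gives

$$H(w_t)\le M(y_t')+\varepsilon_t^k,\qquad\|w_t-x_t\|\le\|y_t'-y_t\|+\sqrt{2\eta\varepsilon_t^k}.$$

Also, $\mathbb E\|y_t'-y_t\|^2\le\mathbb E\|w_{t-1}-x_{t-1}\|^2$ by (2.5). Put $\mathcal E=(\sum_t\sqrt{\varepsilon_t^k})^2$. By Minkowski's inequality and induction, both mean square distances are at most $2\eta\mathcal E$. Applying (2.3) to $D$ and $M$, we find

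$$\mathbb E[P(w_t)]-P^*\le2\mathbb E[D(x_t)+M(y_t)]+2\eta(\ell+1/\eta)\mathcal E+\varepsilon_t^k .$$

The last two terms add up to at most $7\mathcal E$. Now (3.6) follows from (3.8) and the convexity of $P$, after taking the expectation over the snapshot. □

**Corollary 3.2** *Assume* **AS.1**, *and let the passes be random with reserve $\alpha$. Suppose that, for some $\gamma\in(0,1]$,*

$$\eta\le\min\Big\{\frac{2-\gamma}{L_\alpha},\frac{\gamma^2s}{2100L}\Big\},\qquad m\ge\frac{200}{\gamma\mu\eta},\qquad\varepsilon_t^k\le\frac{4^{-k}\Delta_0}{7m^2}.$$

*Then $\Delta_k\le2^{1-k}\Delta_0$. For $\gamma=1$, the largest such $\eta$ and the smallest such $m$, the accuracy $\Delta_k\le\epsilon\Delta_0$ with $\epsilon\le1/2$ is reached with*

$$\mathcal O\Big(\frac{L_\alpha+L/s}\mu\log\frac1\epsilon\Big)\ \text{subproblems and}\ \ \mathcal O\Big(\Big(n+\frac{L+sL_\alpha}\mu\Big)\log\frac1\epsilon\Big)\ \text{component gradients}.$$

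*Proof* By (3.6), $\Delta_k\le\frac12\Delta_{k-1}+4^{-k}\Delta_0$, which gives the rate. One outer iteration uses $m$ subproblems and $n+2sm$ component gradients. □

*Remark 3.1* For $\alpha=1/2$ we have $L_\alpha\le2\ell$. Thus half passes attain the same complexity bounds as independent batches, up to a constant factor.

## 4 Divergence properties above the threshold

In this section we fix $0<\ell\le L$, $\alpha\in[0,1)$, $s\ge1$, $K>0$ and $\eta>2/L_\alpha$. We put

$$b=\lfloor(1-\alpha)n/s\rfloor,\qquad\mu=K/n,\qquad h=0.\tag{4.1}$$

Throughout, $n$ is sufficiently large, and implied constants depend only on the fixed parameters. Replacing $f_i$ by $\eta f_i$, we may assume that $\eta=1$. Fix $\kappa\in(2,L_\alpha)$ and define

$$\delta=n^{-2},\qquad\rho=1-2\mu,\qquad j=\lceil\log^2n\rceil,\qquad t_0=b-j-2,\qquad r=n-(t_0-1)s,$$

$$Z=\delta^5(\kappa-\rho)^j,\qquad\Lambda=\delta^3Z/2,\qquad\Omega=n^{3n}.$$

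Then $r=\alpha n+\mathcal O(\log^2n)<n$, the number $\rho^b$ is bounded away from zero, and $\log\Lambda=\Theta(\log^2n)$. From now on $R$ ranges over the $r$-subsets of $\{1,\dots,n\}$.

We first give each $R$ a direction along which all its components have curvature $\kappa$.

**Lemma 4.1** *There are constants $L'<L$ and $\ell'<\ell$, unit vectors $u^R\in\mathbb R^{d_0}$, and convex $L'$-smooth functions $A_i\ge0$ with $A_i(0)=0$, such that $\frac1n\sum_iA_i$ is $\ell'$-smooth and*

$$\nabla A_i(tu^R)=\kappa tu^R\qquad(i\in R,\ t\in\mathbb R).\tag{4.2}$$

*If $\alpha=0$, one can take $d_0=\mathcal O(\log^3n)$.*

*Proof* For $\alpha>0$, let the $u^R$ form an orthonormal basis and put $A_i(z)=\frac\kappa2\sum_{R\ni i}\langle u^R,z\rangle^2$. The average has Hessian $(\kappa r/n)I$, and $\kappa r/n\to\kappa\alpha<\ell$.

For $\alpha=0$, choose $L'\in(\kappa,L)$, define $\beta$ by $1/\kappa=1/\beta+1/L'$, and put $\nu=\min\{1,\ell/2\}<\beta$. Hoeffding's inequality and a union bound for normalized random sign vectors give unit vectors in dimension $\mathcal O(r\log n)$ with

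$$|\langle u^R,u^{R'}\rangle|\le\nu/(2\beta)\qquad(R\ne R').$$

Set

$$B_i(y)=\tfrac12\max\Big\{\nu\|y\|^2,\ \beta\max_{R\ni i}\langle u^R,y\rangle^2\Big\},\qquad A_i(z)=\min_y\Big\{B_i(y)+\tfrac{L'}2\|z-y\|^2\Big\}.$$

The Moreau envelope $A_i$ is convex and $L'$-smooth, and $\nabla A_i(y+g/L')=g$ whenever $g\in\partial B_i(y)$. For $i\in R$ we have $\beta tu^R\in\partial B_i(tu^R)$, which proves (4.2). In the same way, $\nabla A_i(z)=\nu z/(1+\nu/L')$ on the open cone

$$C_i=\{z:\beta\langle u^R,z\rangle^2<\nu\|z\|^2\text{ for all }R\ni i\}.$$

Fix $z\ne0$, and suppose that $N$ sets $R$ satisfy $\beta\langle u^R,z\rangle^2\ge\nu\|z\|^2$. The Gram matrix of their vectors has norm at least $N\nu/\beta$ and at most $1+N\nu/(2\beta)$. Hence $N\le2\beta/\nu$, and $z$ lies in all but at most $2\beta r/\nu$ of the cones $C_i$. Near $z$, the average gradient therefore has Lipschitz constant at most

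$$\nu+\frac{2\beta rL'}{\nu n}\le\frac{3\ell}4.$$

By continuity at the origin, this bound is global. □

We now build the components. Fix three $C^2$ functions on $\mathbb R$:

- $\theta$ has values in $[0,1]$, vanishes on $(-\infty,1/(\kappa-1)]$, and equals $1$ on $[1,\infty)$;
- $\psi$ is nondecreasing, equals the identity on $[-1,1]$, and is constant on each of $(-\infty,-2]$ and $[2,\infty)$;
- $\omega$ has values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.

For $x\in\mathbb R^n$, let

$$\chi^R(x)=\prod_{l\in R}(1-\theta(x_l))\prod_{l\notin R}\theta(x_l).$$

For scalars $a,a^+$ and $\xi=(c,x,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^{d_0}$, define

$$\begin{aligned}\phi_i(a,\xi,a^+)={}&-\delta\,\theta(a)\psi(c)-\delta^3\theta(c/\delta)\psi(x_i/\delta)-\delta^8\sum_R\chi^R(x/\delta^3)\,\psi\big(\langle u^R,z\rangle/\delta^3\big)\\&+\omega\Big(\frac{\log\|z\|}{n\log n}\Big)A_i(z)-\delta Z^2\,\theta(\|z\|/Z)\,\psi(a^+/Z).\end{aligned}\tag{4.3}$$

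The fourth term is zero at $z=0$. In order, the five terms start a clock $c$, record the used indices in $x$, select the direction belonging to the unrecorded indices, amplify that direction, and pass the result to $a^+$.

Only the second and fourth terms depend on $i$. Directly from (4.3):

**(F1)** $\|\nabla\phi_i\|\le\Omega$ everywhere.

**(F2)** The last four terms vanish near every point with $\|\xi\|\le1/\Omega$. If also $|a|\le1/\Omega$, so does the first.

Let $w$ consist of $n$ blocks $(a^{(p)},\xi^{(p)})$, with superscripts read modulo $n$. Define

$$f_i(w)=\mu\|w\|^2+\sum_{p=0}^\infty\Lambda^{2p}\phi_i\Big(\Lambda^{-p}\big(a^{(p)},\xi^{(p)},a^{(p+1)}\big)\Big).\tag{4.4}$$

We call the $p$-th summand *stage $p$*. By (F2), the sum is locally finite. The dimension is $n(n+d_0+2)$, which is at most $2n^2$ when $\alpha=0$.

**Lemma 4.2** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with minimizer $0$. Their average is $\ell$-smooth.*

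*Proof* The gradients are locally Lipschitz, so it suffices to bound the Hessians almost everywhere. The rescaling in (4.4) preserves such bounds. For each of the five terms, stages that differ modulo $n$ use disjoint variables. It remains to sum over one residue class, in which consecutive scales differ by the factor $\Lambda^n$.

The first, second and fifth terms have Hessians of norm $\mathcal O(\delta)$. Each Hessian vanishes unless the argument of $\theta$ lies in $(1/(\kappa-1),1)$ or the argument of $\psi$ has modulus in $(1,2)$. Thus at most two stages of a class contribute at any point.

For the third term, $\sum_R\chi^R\le1$. The absolute values of any fixed first or second partial derivative of $\chi^R$ sum over $R$ to $\mathcal O(1)$. Both facts follow by extending the sum to all subsets, after which it factorizes. Hence the Hessian has norm $\mathcal O(n\delta^2)$. At most $n$ stages of a class have an argument of $\theta$ in $(1/(\kappa-1),1)$. In the other stages, $\chi^R$ can be nonzero only if $R$ indexes the $r$ strictly smallest coordinates of $x$. This set does not depend on the stage, so at most one more stage contributes. The total is $\mathcal O(n^2\delta^2)=\mathcal O(\delta)$.

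For the fourth term, $A_i(z)=\mathcal O(\|z\|^2)$ and $\nabla A_i(z)=\mathcal O(\|z\|)$. The product rule gives the Hessian

$$\omega(\cdot)\nabla^2A_i+\mathcal O\big(1/(n\log n)\big).$$

This term is supported in $n^{-2n}\le\|z\|\le n^{2n}$. Since $\Lambda^n>n^{4n}$, at most one stage of a class contributes.

All the error terms are $o(\mu)$, and the factor $\omega(\cdot)\in[0,1]$ does not depend on $i$. Therefore

$$\mu I\preceq\nabla^2f_i\preceq(L'+3\mu)I\preceq LI,\qquad\nabla^2f\preceq(\ell'+3\mu)I\preceq\ell I .$$

Finally, $\nabla f_i(0)=0$ by (F2). □

The next lemma describes the action of a single stage during one pass.

**Lemma 4.3** *Let $\mathcal K_1,\dots,\mathcal K_b$ be any pass. Define $Y_t=(\xi_t,a_t^+)$ by*

$$Y_0=0,\qquad Y_t=\rho Y_{t-1}-\nabla_Y\phi_{\mathcal K_t}(1,Y_{t-1}).\tag{4.5}$$

*Then $a_t^+=0$ for $t<b$, and $a_b^+=\delta Z$.*

*Proof* We exhibit the trajectory. Along it, every argument of $\theta$ lies outside $(1/(\kappa-1),1)$, so all terms containing $\theta'$ vanish.

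First, $c_t=\rho c_{t-1}+\delta$. Thus $c_t\in[\delta,1]$ for $1\le t\le b$.

The second term acts from step $2$ onward. If $l\in\mathcal K_\tau$ with $2\le\tau\le t$, the $l$-th coordinate of $x$ after step $t$ equals $\delta^2\rho^{t-\tau}/s\ge\delta^3$. All other coordinates are zero. Hence exactly $n-(t-1)s$ coordinates vanish after step $t\ge1$.

This number equals $r$ only for $t=t_0$. Let $R$ be the zero set at that time. The third term acts only in step $t_0+1$, and it gives $z_{t_0+1}=\delta^5u^R$. Before that step, $z=0$.

The batches of a pass are disjoint, so all remaining batches are contained in $R$. By (4.2),

$$z_t=(\rho-\kappa)^{t-t_0-1}\delta^5u^R\qquad(t_0<t\le b),$$

and $\omega(\cdot)=1$ near these points. In particular, $\|z_{b-1}\|=Z$, whereas $\|z_t\|\le Z/(\kappa-1)$ for $t\le b-2$. The fifth term therefore acts only in step $b$, where it gives $a_b^+=\delta Z$. □

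We can now prove the main result of this section.

**Theorem 4.1** *Fix $0<\ell\le L$, $\alpha\in[0,1)$, $s\ge1$, $K>0$ and $\eta>2/L_\alpha$. For all sufficiently large $n$, there are a problem satisfying* **AS.1** *and (4.1), with $w_*=0$, and a point $\tilde w_0\ne0$ with the following property. For every multiple $m\le n^2$ of $b$ and every choice of passes of length $b$, Algorithm 2.1 with exact subproblem solutions satisfies*

$$\|\tilde w_k\|\ge n^k\|\tilde w_0\|\qquad\text{for all }k\ge0.$$

*If $\alpha=0$, the dimension is at most $2n^2$.*

*Proof* Take the functions (4.4). Start with $a^{(0)}=1/\delta$ and all other coordinates zero. Number the passes $p=0,1,\dots$ across all outer iterations. Call a stage *idle* in a step if, for every $i$, its gradient vanishes at both the current iterate and the snapshot. We prove the following by induction over the steps:

(i) In every step of pass $p$, all stages $q>p$ are idle.

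(ii) Pass $p$ starts with $a^{(p)}\ge\Lambda^p/\delta$.

Suppose that (ii) holds for pass $p$, that $t\in\{0,\dots,b\}$ of its steps have been taken, and that (i) has held in all steps so far.

*Step 1: the effect of old stages.* Each step multiplies $w$ by $\rho$ and adds the contributions of the stages. By (F1), stages $0,\dots,q$ together contribute a vector of norm at most $6\Omega\Lambda^q$. Consider a group of coordinates that has been affected only by these stages. Since $1-\rho=2\mu$, the bound $3\Omega\Lambda^q/\mu$ on its norm is preserved by every step and by averaging.

The variable $\xi^{(q)}$ occurs only in stages congruent to $q$ modulo $n$. The variable $a^{(q)}$ occurs only in stages congruent to $q$ or $q-1$. Put $\sigma=6\Omega\Lambda^{1-n}/\mu$. Applying the preceding bound with $q-n$ in place of $q$, we find that all iterates and snapshots so far satisfy

$$\|\xi^{(q)}\|\le\sigma\Lambda^{q-1}\quad(q\ge p+1),\qquad|a^{(q)}|\le\sigma\Lambda^{q-1}\quad(q\ge p+2).\tag{4.6}$$

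The required bounds hold initially, because the one nonzero starting coordinate enters only for $q\ge n$. At points produced before pass $p$, including its starting point and its snapshot, (4.6) holds for $\xi^{(p)}$ and $a^{(p+1)}$ as well. Since $\log\Lambda=\Theta(\log^2n)$,

$$3\sigma(L+1)^n\le1/\Omega.\tag{4.7}$$

*Step 2: the current stage.* Write $(a,\xi,a^+)=\Lambda^{-p}(a^{(p)},\xi^{(p)},a^{(p+1)})$. These variables are affected only by stage $p$, by stage $p-1$ if $p\ge1$, and by stages with index at most $p+1-n$. The last group contributes at most $\sigma$ per step in these units.

For terms independent of $i$, the snapshot corrections in $v_t$ cancel. Stage $p-1$ enters only through its fifth term, which cannot decrease $a$ because $\theta\ge0$ and $\psi'\ge0$. Stage $p$ does not affect $a$ while $a\ge1$. By (ii), the first $t$ steps therefore keep

$$a\ge\rho^b/\delta-b\sigma\ge1 .$$

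The terms of stage $p$ that depend on $i$ vanish near the snapshot, by Step 1 and (F2). Hence $(\xi,a^+)$ follows the recursion (4.5), with an initial error of at most $2\sigma$ and an error of at most $\sigma$ per step. By the estimates in Lemma 4.2, the maps in (4.5) are $(L+1)$-Lipschitz. Thus, by (4.7),

$$\|(\xi,a^+)-Y_t\|\le3\sigma(L+1)^t\le1/\Omega.\tag{4.8}$$

*Step 3: closing the induction.* If $t<b$, Lemma 4.3 and (4.8) give $|a^+|\le1/\Omega$. Together with Step 1 and (F2), this shows that all stages $q>p$ are idle in the next step. This proves (i).

If $t=b$, then $a^+\ge\delta Z-1$. At all earlier iterates of the inner loop, $a^+\ge-1$. Hence the last iterate, and also the new snapshot if the inner loop ends here, satisfy

$$a^+\ge\delta Z/m-1\ge\delta^2Z-1\ge\Lambda/\delta .$$

This proves (ii) for pass $p+1$.

The snapshot $\tilde w_k$ is the starting point of a pass $p\ge k$. By (ii), $\|\tilde w_k\|\ge\Lambda^p/\delta\ge n^k\|\tilde w_0\|$. □

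*Remark 4.1* Corollary 3.2 and Theorem 4.1 identify the threshold, including its constant. Any $\eta<2/L_\alpha$ gives linear convergence, for all $n$ and $d$, once $s$ and $\mu\eta m$ are large enough. For $\eta>2/L_\alpha$, divergence occurs with any $s$ and with arbitrarily large $\mu\eta m$.

*Remark 4.2* The proof of Theorem 4.1 applies unchanged to mini-batch SGD, $w_t=w_{t-1}-\eta\nabla f_{\mathcal K_t}(w_{t-1})$, with the snapshots and the averaging omitted. Its iterates at the ends of the passes tend to infinity for every ordering. On the same problem all components share the minimizer $0$. Hence, by (2.4), SGD with independent batches converges linearly in mean square whenever $\eta(\ell+L/s)<2$.

Finally, we show that tuning the stepsize cannot recover the factor $s$.

**Corollary 4.2** *Fix $s\ge2$, $L>0$ and $\epsilon\in(0,1/2)$, and let $n$ be a sufficiently large multiple of $2s$. Consider Algorithm 2.1 with exact subproblem solutions on the problems satisfying* **AS.1** *with $\ell=L/s$ and $\mu=L/n$.*

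(1) *With random half passes, $b=n/(2s)$, and suitable $\eta$ and $m$, the expected objective gap is reduced by the factor $\epsilon$ after $\mathcal O((n/s)\log(1/\epsilon))$ subproblems. The implied constant is absolute.*

(2) *With complete passes, $b=n/s$, let $\eta>0$ be arbitrary and let $m$ be any multiple of $b$. There is a problem on which, for every ordering, no snapshot achieves this reduction in fewer than $(n/12)\log(1/\epsilon)$ subproblems.*

*Proof* Part (1) is Corollary 3.2. In part (2) we may assume $m\le n^2$, since otherwise one outer iteration already exceeds the bound. We take $h=0$ and distinguish three cases.

If $\eta\le3/L$, let $f_i(w)=\mu w^2/2$. After $T$ subproblems, the relative gap is at least $(1-3/n)^{2T}\ge e^{-12T/n}$.

If $3/L<\eta\le3/\ell$, take the problem of Theorem 4.1 for $\alpha=0$, stepsize $3/L$ and $K=sL$. Multiply its components by $3/(L\eta)\in[1/s,1)$. The new problem belongs to the class, and with stepsize $\eta$ it has the same diverging iterates.

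If $\eta>3/\ell$, let $f_i(w)=\ell w^2/2$. Each outer iteration multiplies the snapshot by $\frac1m\sum_{t=1}^m(1-\eta\ell)^t$. This number has modulus at least $2(2^m-1)/(3m)>1$. □

## 5 Conclusion

We have determined the critical stepsize of IPSG with large batches drawn without replacement. It equals $2/\min\{L,\ell/\alpha\}$, where $\alpha$ is the fraction of the data left unused at each reshuffle. Near the end of a pass, the iterate can encode which components remain, and a smooth strongly convex objective can use this information to make the last steps unstable. Complete passes can therefore cost a factor of order $s$ in the number of subproblems, while half passes cost only a constant factor.

These are worst-case statements for constant stepsizes and for snapshots taken between passes. For $\alpha>0$, our example has dimension exponential in $n$. We do not know whether polynomial dimension suffices to reach the exact threshold in that case.
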